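# COVERAGE OF DIRECTIONAL REGRESSION AND VARIABLE SELECTION FOR PIECEWISE LINEAR LINKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The consistency of marginal coordinate tests based on directional regression or sliced average variance estimation rests on a coverage condition. This condition is usually assumed, and it can fail even for analytic links. We prove that it holds for every continuous piecewise linear link with finitely many pieces, and hence for every ReLU network, when the predictors follow a finite mixture of nonsingular normal distributions and the error is additive and independent. If the error is normal and the linear mean and constant variance conditions hold, two slices recover the whole central space for all but a bounded number of cut points. Under bounds on scale, the inverse second moment signal is at least a power of a mean squared derivative of the link, with constants free of the dimension. For normal predictors with an unknown, well-conditioned covariance, this yields a maximum ratio criterion that inverts no matrix. It recovers the active set from order $\log p$ observations when the number of pieces, the scale bounds and the minimal signal are fixed.

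*Key words and phrases:* Coverage condition, exhaustiveness, marginal coordinate test, maximum ratio criterion, ReLU network.

## 1. Introduction

Let $Y$ be a response and $\mathbf X=(X_1,\ldots,X_p)^T$ a predictor. Model-free variable selection looks for the active set $\mathcal A$, the indices of the predictors on which the law of $Y$ given $\mathbf X$ depends. Cook (2004) approached it by testing
$$H_0:i\in\mathcal A^c\quad\text{versus}\quad H_a:i\in\mathcal A \tag{1.1}$$
through sliced inverse regression (Li (1991)). Shao, Cook, and Weisberg (2007) used sliced average variance estimation (SAVE; Cook and Weisberg (1991)), and Yu and Dong (2016) used directional regression (Li and Wang (2007)).

The statistic of Yu and Dong uses very little of the data. It depends only on the first two moments, within slices of $Y$, of the residual of $X_i$ on the other predictors. Why should two moments of one residual reveal a predictor that acts only through a complicated interaction? The literature supplies this step by an assumption, the coverage condition. High-dimensional procedures require a quantitative form of it, and assume a lower bound on their own population statistics (Jiang and Liu (2014); Yu, Dong, and Zhu (2016)). These are conditions on the inverse regression, and they are hard to verify for a given forward model.

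We prove the coverage condition for all continuous piecewise linear links with finitely many pieces, all finite mixtures of nonsingular normal predictors, and all additive independent errors. These links include ReLU networks of any width and depth with arbitrary biases, and they approximate every continuous function on compact sets. No parameter values are excluded. We also prove a polynomial lower bound on the signal. For normal predictors we use it to select variables when $p>n$ without matrix inversion, a problem raised by Yu and Dong.

The closest earlier results concern standard normal predictors and are sequential. For piecewise linear links without intercepts, Chen, Klivans, and Meka (2020) showed that a thresholded second moment matrix reveals one direction. They remarked that it is unclear whether thresholding the response reveals more, and they found further directions by refitting residuals. Diakonikolas et al. (2025) extended this approach to positively homogeneous Lipschitz links. Damian, Lee, and Bruna (2025) allowed intercepts, and showed that moments of order at most two reveal some new direction after conditioning on the directions already found. These results do not show that a prescribed direction is visible from $Y$ alone, which is what a marginal test of (1.1) needs. Variable selection has also been studied, under conditions on the weights, for two-layer networks (Li, Wang, and Ding (2023)) and max-affine links (Kanj, Kim, and Lee (2024)).

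Section 2 reviews the conditions in use. Section 3 gives the coverage theorems, and Section 4 treats variable selection. Section 5 contains examples that delimit the results, and Section 6 is a discussion. The proofs are in the Appendix.

## 2. Review of the Coverage Condition

Write $\boldsymbol\mu=E(\mathbf X)$, $\boldsymbol\Sigma=\mathrm{Var}(\mathbf X)$ and $\mathbf Z=\boldsymbol\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu)$. The central space $\mathcal S_{Y|\mathbf X}$ is the smallest space $\mathrm{Span}(\boldsymbol\beta)$ such that $Y$ and $\mathbf X$ are independent given $\boldsymbol\beta^T\mathbf X$. Let $\boldsymbol\beta\in\mathbb R^{p\times d}$ be a basis of it, so that $\boldsymbol\eta=\boldsymbol\Sigma^{1/2}\boldsymbol\beta$ is a basis of $\mathcal S_{Y|\mathbf Z}$. We keep the numbering of Yu and Dong (2016) for three conditions.

**(C1)** $E(\mathbf Z\mid\boldsymbol\eta^T\mathbf Z)$ is linear.

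**(C2)** $\mathrm{Var}(\mathbf Z\mid\boldsymbol\eta^T\mathbf Z)$ is nonrandom.

**(C4)** (Coverage.) There is no nonzero $\mathbf b\in\mathcal S_{Y|\mathbf Z}$ for which $E(\mathbf b^T\mathbf Z\mid Y)$ and $\mathrm{Var}(\mathbf b^T\mathbf Z\mid Y)$ are both constant.

Normal predictors satisfy (C1) and (C2). These two conditions prevent false directions, while (C4) prevents missed ones.

Partition the range of $Y$ into intervals $J_1,\ldots,J_H$ with probabilities $p_h>0$. With $(\tilde{\mathbf Z},\tilde Y)$ an independent copy of $(\mathbf Z,Y)$, put
$$\mathbf A_{hk}=E\{(\mathbf Z-\tilde{\mathbf Z})(\mathbf Z-\tilde{\mathbf Z})^T\mid Y\in J_h,\tilde Y\in J_k\},\qquad \mathbf B_h=\mathrm{Var}(\mathbf Z\mid Y\in J_h)-\mathbf I_p .$$
The kernel matrices are $\mathbf M^{\rm DR}=\sum_{h,k}p_hp_k(2\mathbf I_p-\mathbf A_{hk})^2$ and $\mathbf M^{\rm SAVE}=\sum_hp_h\mathbf B_h^2$.

Let $\mathbf e_i$ be the $i$th coordinate vector and $\xi_i=\mathbf e_i^T\boldsymbol\Sigma^{-1}(\mathbf X-\boldsymbol\mu)$, a multiple of the residual of $X_i$. By Proposition 2 of Yu and Dong (2016), their population coordinate measure equals
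$$\tau_i=2\sum_h\frac{\mathrm{Cov}^2\{\xi_i^2,I(Y\in J_h)\}}{p_h}+4\Big[\sum_h\frac{\mathrm{Cov}^2\{\xi_i,I(Y\in J_h)\}}{p_h}\Big]^2. \tag{2.1}$$

We work with the matrix function
$$\mathbf Q(t)=E\big[(\mathbf X-\boldsymbol\mu)(\mathbf X-\boldsymbol\mu)^T\{I(Y\le t)-P(Y\le t)\}\big].$$
Under (C1) and (C2), the columns of $\mathbf M^{\rm DR}$, $\mathbf M^{\rm SAVE}$ and $\boldsymbol\Sigma^{-1/2}\mathbf Q(t)\boldsymbol\Sigma^{-1/2}$ lie in $\mathcal S_{Y|\mathbf Z}$, and $\tau_i=0$ for $i\in\mathcal A^c$ (Cook and Weisberg (1991); Li and Wang (2007); Yu and Dong (2016)). Our concern is with the converses.

## 3. Coverage for Piecewise Linear Links

Say that $f:\mathbb R^p\to\mathbb R$ has at most $N$ pieces if there are $N$ affine functions such that $f$ agrees with one of them at each point. Consider the model
$$Y=f(\mathbf X)+\epsilon,\qquad \mathbf X\sim\sum_k\pi_k\,\mathcal N(\boldsymbol\mu_k,\boldsymbol\Sigma_k). \tag{3.1}$$
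Here $f$ is continuous with at most $N$ pieces, the mixture has at most $N$ components, each $\pi_k>0$, each $\boldsymbol\Sigma_k$ is positive definite, and $\epsilon$ is independent of $\mathbf X$.

Different shifts of $\epsilon$ have different laws, and $\mathbf X$ has a positive density. Hence $\mathcal S_{Y|\mathbf X}$ is the span of the gradients of $f$, and $i\in\mathcal A$ exactly when
$$\nu_i=E[\{\partial_if(\mathbf X)\}^2]>0 .$$
With $E_k$ denoting expectation under the $k$th component, define
$$D(\mathbf v)=\sum_k\pi_kE_k[\{\mathbf v^T\boldsymbol\Sigma_k\nabla f(\mathbf X)\}^2].$$
If $\mathbf v\in\mathcal S_{Y|\mathbf X}$ is nonzero, then $\mathbf v^T\boldsymbol\Sigma_k\mathbf v>0$. Thus $\boldsymbol\Sigma_k\mathbf v$ is not orthogonal to all the gradients, and $D(\mathbf v)>0$.

The main tool is an inequality for functions of a normal vector. The *cells* of a finite family of hyperplanes are the connected components of its complement.

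**Proposition 1.** *Let $\mathbf W$ be standard normal in $\mathbb R^\ell$. Let $U$ and $V$ be functions of $\mathbf W$, not necessarily continuous, that are affine on each cell of a family of at most $J$ hyperplanes. Suppose that $|U|,|V|\le L(1+\|\mathbf w\|)$ and $\|\nabla U\|,\|\nabla V\|\le L$ on the cells. Then*
$$\big[E\{(\nabla U^T\nabla V)^2\}\big]^{r}\le C\max_{1\le j\le m}|\mathrm{Cov}(U^2,V^j)|,$$
*where the positive integers $m$ and $r$ depend only on $(\ell,J)$, and $C$ depends only on $(\ell,J,L)$. In particular, if $E(U^2\mid V)$ is constant, then $\nabla U^T\nabla V=0$ almost everywhere.*

The idea is as follows. Integration by parts writes $\mathrm{Cov}(U^2,e^{sV})$ as $s^2E\{(\nabla U^T\nabla V)^2e^{sV}\}$ plus integrals over faces of the cells, whose coefficients have degree at most one in $s$. These extra terms have no fixed sign and need not be small. However, the face integrals solve a triangular system of differential equations, and this system forbids exact cancellation between different powers of $s$.

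**Theorem 1.** *Under (3.1), $E[\{\mathbf v^T(\mathbf X-\boldsymbol\mu)\}^2\mid Y]$ is nonconstant whenever $D(\mathbf v)>0$. In particular, (C4) holds.*

No moment of $\epsilon$ is needed, and neither is (C1) or (C2). The conclusion is unchanged by a one-to-one transformation of $Y$. It also covers $Y=f(\mathbf X,\mathbf X_0)+\epsilon$ with an independent unobserved normal vector $\mathbf X_0$, as in Tobit models. To see this, apply the theorem to $(\mathbf X,\mathbf X_0)$ and the direction $(\mathbf v,\mathbf 0)$.

Condition (C4) refers to the unsliced response. The next result shows that a bounded number of slices suffices, wherever they are placed, and that two nearly always do.

**Theorem 2.** *Assume (3.1) with $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, and assume (C1) and (C2). There is an integer $K$, depending only on $N$, with the following properties.*

(a) *There is a set of at most $K$ real numbers such that every slicing with a cut point outside this set satisfies*
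$$\mathrm{Span}(\mathbf M^{\rm DR})=\mathrm{Span}(\mathbf M^{\rm SAVE})=\mathcal S_{Y|\mathbf Z}.$$
*This includes slicings with $H=2$, whatever the value of $d$.*

(b) *For every slicing with more than $K$ cut points, $\tau_i>0$ if and only if $i\in\mathcal A$.*

For high-dimensional work, positivity is not enough. We need a bound that survives when pieces are nearly parallel, very thin, or far from the mean.

**Theorem 3.** *Assume (3.1). Suppose, for some $L\ge1$, that $f$ is $L$-Lipschitz, $E|\epsilon|\le L$, and $\|\boldsymbol\mu_k-\boldsymbol\mu\|\le L$ and $\|\boldsymbol\Sigma_k\|_{\rm op}\le L$ for all $k$. There are $r=r(N)$ and $c=c(N,L)>0$ such that, for every $p$ and every unit vector $\mathbf v$,*
$$\sup_t|\mathbf v^T\mathbf Q(t)\mathbf v|\ge c\,D(\mathbf v)^r. \tag{3.2}$$
*If, in addition, $\mathbf X$ is normal and the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/L,L]$, then*
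$$\theta_i:=\sup_t|\mathrm{Cov}\{\xi_i^2,I(Y\le t)\}|\ge c\,\nu_i^r. \tag{3.3}$$
*In that case $\tau_i\ge c^2\nu_i^{2r}/2$ whenever each slice is a single point or has probability at most $c^2\nu_i^{2r}/(8L^2)$.*

In the normal case, the Gaussian Poincaré inequality gives $E\,\mathrm{Var}\{f(\mathbf X)\mid\mathbf X_{-i}\}\le L\nu_i$. The left side is the prediction error incurred by dropping $X_i$. Thus any predictor that matters for prediction has a marginal signal of polynomial size.

## 4. Variable Selection without Matrix Inversion

Let $(\mathbf X_1,Y_1),\ldots,(\mathbf X_n,Y_n)$ be an i.i.d. sample with $n\ge3$. Let $\bar{\mathbf X}$ and $\hat{\boldsymbol\Sigma}$ be the sample mean and covariance, and let $\hat F$ be the empirical distribution function of the responses. Put
$$\hat{\mathbf Q}(t)=\frac1n\sum_{j=1}^n(\mathbf X_j-\bar{\mathbf X})(\mathbf X_j-\bar{\mathbf X})^T\{I(Y_j\le t)-\hat F(t)\},\qquad\lambda=\Big\{\frac{\log(np)}n\Big\}^{1/4}.$$
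With $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denoting entrywise norms, let $\hat{\boldsymbol\Theta}(t)$ solve the linear program
$$\min\|\boldsymbol\Theta\|_1\quad\text{subject to}\quad\|\hat{\boldsymbol\Sigma}\boldsymbol\Theta\hat{\boldsymbol\Sigma}-\hat{\mathbf Q}(t)\|_\infty\le\lambda. \tag{4.1}$$
Ties are broken by a fixed rule, and $\hat{\boldsymbol\Theta}(t)=\mathbf 0$ if the program is infeasible. Zhao, Cai, and Li (2014) introduced such programs for differential networks, and Tang, Fang, and Dong (2020) estimated sparse principal Hessian matrices in a related way.

Let $T_i=\max_{j\le n}|\hat\Theta_{ii}(Y_j)|$. Order these statistics as $T_{(1)}\ge\cdots\ge T_{(p)}$, set $T_{(0)}=1$ and $T_{(p+1)}=0$, and define
$$\hat q=\arg\max_{0\le j\le p}\frac{T_{(j)}+\lambda^{1/2}}{T_{(j+1)}+\lambda^{1/2}}.$$
Let $\hat{\mathcal A}$ index the $\hat q$ largest statistics. This is the maximum ratio criterion of Yu and Dong (2016), with a ridge as in Xia, Xu, and Zhu (2015).

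**Theorem 4.** *Assume (3.1) with $\mathbf X$ normal, the eigenvalues of $\boldsymbol\Sigma$ in $[1/L,L]$, $f$ $L$-Lipschitz, and $E|\epsilon|\le L$. Suppose that $\nu_i\ge\kappa$ for all $i\in\mathcal A$, where $0<\kappa\le1$. With $r=r(N)$ from Theorem 3, there is $C=C(N,L)$ such that*
$$n\ge C\kappa^{-16(r+1)}\log(np)\quad\text{implies}\quad P(\hat{\mathcal A}=\mathcal A)\ge1-\frac1{np}.$$
*If $\boldsymbol\Sigma$ is diagonal, the same holds with $T_i=\max_{j\le n}|\hat Q_{ii}(Y_j)|$.*

The procedure uses none of $N$, $L$, $\kappa$ and $r$, and $\boldsymbol\Sigma^{-1}$ need not be sparse. It solves $n$ linear programs of polynomial size. In the diagonal case all $p$ statistics cost $O(np+n\log n)$ operations, and no search over interactions is made. The order $\log p$ cannot be lowered, as Fano's inequality shows already for $f(\mathbf x)=x_j$ with $j$ unknown and normal errors.

## 5. Examples

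**Smoothness does not give coverage.** Let $X$ be standard normal with density $\phi$, and let $f_0(x)=x^2e^{-x^2}$, an example of Damian et al. (2024). This link is even, and is a function of $g(x)=|x|\phi(x)$. On $(0,\infty)$ we have $g'=(1-x^2)\phi$, and $g$ vanishes at both ends. Hence $E[(X^2-1)\psi\{f_0(X)\}]=0$ for every continuous $\psi$, and (C4) fails.

**Continuity is needed.** If $\mathbf X$ is standard normal and $f=\mathrm{sgn}(x_1x_2)$, each predictor is independent of $Y$, and (C4) fails.

**The predictor law matters.** Suppose the predictors are independent, each a finite normal mixture. Theorem 1 with $\mathbf v=\mathbf e_i$ shows that every active predictor has a nonconstant inverse second moment. In contrast, let $\mathbf X$ be uniform on $[0,1]^2$ and let $f$ be the distance from $x_1+x_2$ to $\{0,1,2\}$. Both predictors are active, and each is independent of $Y$.

**Exceptional cut points occur.** Let $\mathbf X$ and $\epsilon$ be standard normal, and let $f=\mathrm{sgn}(x_1\cdots x_q)\min_{i\le q}|x_i|$ with $q\ge3$. This link is continuous with $2q$ pieces, so Theorem 2 applies. Changing the signs of $\epsilon$ and of an active coordinate other than $i$ and $j$ preserves $X_iX_j$ and reverses $Y$. Thus $\mathbf Q(0)=\mathbf 0$. The slice means vanish for the same reason, so two slices cut at zero detect nothing.

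Finally, the exponent has to depend on the number of pieces.

**Proposition 2.** *Any exponents $r(N)$ for which (3.2) holds satisfy $r(N)\to\infty$ as $N\to\infty$, even if $p=1$ and $X$ and $\epsilon$ are standard normal.*

## 6. Discussion

Within model (3.1), coverage need not be assumed. With normal predictors, the second moment of one residual given $Y$ decides whether the corresponding predictor is active, whatever interactions it enters.

The constants in Theorem 3 come from Hilbert's Nullstellensatz. We have not computed them, and they may grow very quickly with $N$. Theorem 4 therefore describes the dependence on $p$ and $\kappa$, but does not give a practical sample size.

We do not know whether (C4) holds for every polynomial link with normal predictors. Chen and Meka (2020) obtained sequential recovery for such links, but the triangular system used here is not available for them.

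## Appendix: proofs

Recursions over faces for normal integrals are classical; see Plackett (1954). Lemma A.2 is in the spirit of independence theorems for iterated integrals, such as that of Deneufchâtel et al. (2011). Passing from identifiability to a polynomial bound through an ideal of moment equations follows an idea of Belkin and Sinha (2010). Below, $C$ and $c$ are positive constants that depend only on the parameters allowed in the statement being proved.

Let $\Omega$ be a union of cells of $J$ hyperplanes in $\mathbb R^\ell$, with $U$ and $V$ affine on each cell. Let $F$ run over the nonempty faces of the closures of these cells, including the closures themselves. Faces of different cells are counted separately, and $U$ and $V$ are extended to a face from its own cell. There are at most $4^J$ faces. Write $R\prec F$ if $R$ is a facet of $F$. Let $\phi_\ell$ be the standard normal density on $\mathbb R^\ell$, and put
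$$\langle\chi\rangle_F=\int_F\chi\,\phi_\ell ,$$
where the integral is with respect to Hausdorff measure of dimension $\dim F$. Note that $\langle1\rangle_F\le1$.

**Lemma A.1.** *Fix $u\in\mathbb R$. There are real constants, with $\alpha_F\ge0$ and $c_{FR}^2=\alpha_F-\alpha_R$, such that*
$$\langle V\psi(V)\rangle_F=\alpha_F\langle\psi'(V)\rangle_F+\gamma_F\langle\psi(V)\rangle_F+\sum_{R\prec F}c_{FR}\langle\psi(V)\rangle_R, \tag{A.1}$$
$$E\{(U^2-u)\psi(V)I(\mathbf W\in\Omega)\}=\sum_F\langle a_F\psi''(V)+b_F\psi'(V)+\tilde b_F\psi(V)\rangle_F \tag{A.2}$$
*for every smooth $\psi$ that grows at most exponentially together with its derivatives. Here $a_F=(\nabla U^T\nabla V)^2$ if $\dim F=\ell$, and $a_F=0$ otherwise. The constants in (A.1) do not depend on $U$. If the bounds of Proposition 1 hold, $u=E(U^2)$, and $\Omega\subseteq[-\rho,\rho]^\ell$ with $\rho\ge1$, then all the constants are at most $C\rho^2$ in absolute value.*

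**Proof of Lemma A.1.** On $F$ write $V=\gamma_F+\mathbf g_F^T\mathbf w$ and $U=u_F+\mathbf h_F^T\mathbf w$, with $\mathbf g_F$ and $\mathbf h_F$ parallel to $F$. Let $\mathbf n_{FR}$ be the outward unit normal of $R$ within $F$. For $\mathbf b$ parallel to $F$, the divergence theorem applied to $\mathbf b\chi\phi_\ell$ gives
$$\langle(\mathbf b^T\mathbf w)\chi\rangle_F=\langle\mathbf b^T\nabla\chi\rangle_F-\sum_{R\prec F}(\mathbf b^T\mathbf n_{FR})\langle\chi\rangle_R. \tag{A.3}$$
There is no term at infinity because of the normal tail.

Take $\mathbf b=\mathbf g_F$ and $\chi=\psi(V)$. This gives (A.1) with $\alpha_F=\|\mathbf g_F\|^2$ and $c_{FR}=-\mathbf g_F^T\mathbf n_{FR}$. Since $\mathbf g_R$ is the projection of $\mathbf g_F$ orthogonal to $\mathbf n_{FR}$, we have $c_{FR}^2=\alpha_F-\alpha_R$.

Next take $\mathbf b=\mathbf h_F$, first with $\chi=\psi(V)$ and then with $\chi=U\psi(V)$. Omitting the argument $V$, we get
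$$\langle U\psi\rangle_F=u_F\langle\psi\rangle_F+\mathbf h_F^T\mathbf g_F\langle\psi'\rangle_F-\sum_{R\prec F}\mathbf h_F^T\mathbf n_{FR}\langle\psi\rangle_R,$$
$$\langle U^2\psi\rangle_F=u_F\langle U\psi\rangle_F+\|\mathbf h_F\|^2\langle\psi\rangle_F+\mathbf h_F^T\mathbf g_F\langle U\psi'\rangle_F-\sum_{R\prec F}\mathbf h_F^T\mathbf n_{FR}\langle U\psi\rangle_R.$$
Substitute the first identity into the second. The only term containing $\psi''$ is $(\mathbf h_F^T\mathbf g_F)^2\langle\psi''\rangle_F$. Subtracting $u\langle\psi\rangle_F$ and summing over the faces of dimension $\ell$ gives (A.2).

For the last assertion, $\|\mathbf g_F\|,\|\mathbf h_F\|\le L$, and evaluation at a point of $F$ gives $|\gamma_F|,|u_F|\le C\rho$. ∎

Call a system
$$G_i'(s)=(\alpha_is+\gamma_i)G_i(s)+\sum_{j<i}c_{ij}G_j(s),\qquad i=1,\ldots,M, \tag{A.4}$$
with complex constants *admissible* if $c_{ij}=0$ whenever $\alpha_i=\alpha_j$. Its solutions $\mathbf G=(G_1,\ldots,G_M)^T$ are entire.

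**Lemma A.2.** *Let $\mathbf G$ solve an admissible system. If $\sum_{h=0}^es^h\mathbf a_h^T\mathbf G(s)\equiv0$ for constant vectors $\mathbf a_h$, then $\mathbf a_h^T\mathbf G\equiv0$ for every $h$.*

**Proof of Lemma A.2.** Let $\mathcal R$ be the set of vectors $\mathbf z$ of rational functions with $\mathbf z^T\mathbf G\equiv0$. It is a vector space over $\mathbb C(s)$. Put $(\mathbf zc)_j=\sum_{i>j}z_ic_{ij}$. Differentiating a relation shows that $\mathcal R$ is closed under the map $\mathcal D$ defined by
$$(\mathcal D\mathbf z)_j=z_j'+(\alpha_js+\gamma_j)z_j+(\mathbf zc)_j .$$

Take a basis $\{\mathbf z^k:k\in\mathcal P\}$ of $\mathcal R$ in reduced echelon form. Thus $z^k_k=1$, and $z_j^k=0$ if $j>k$ or $j\in\mathcal P\setminus\{k\}$. Every $\mathbf z\in\mathcal R$ satisfies
$$\mathbf z=\sum_{l\in\mathcal P}z_l\mathbf z^l. \tag{A.5}$$

We claim that each $z_j^k$ is constant, and is zero unless $\alpha_j=\alpha_k$. Use increasing induction on $k$ and, for fixed $k$, decreasing induction on $j$. Write $\mathbf z=\mathbf z^k$. Only the case $j<k$, $j\notin\mathcal P$ needs proof.

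The vector $\mathcal D\mathbf z-(\alpha_ks+\gamma_k)\mathbf z$ lies in $\mathcal R$. Its coordinate at $l\in\mathcal P$ is zero for $l\ge k$, and is $(\mathbf zc)_l$ for $l<k$. The $j$th coordinate of (A.5) for this vector therefore reads
$$z_j'+\{(\alpha_j-\alpha_k)s+\gamma_j-\gamma_k\}z_j=-(\mathbf zc)_j+\sum_{l\in\mathcal P,\ j<l<k}(\mathbf zc)_lz^l_j. \tag{A.6}$$

By induction, $(\mathbf zc)_l$ is constant for $l\ge j$. It is zero if $\alpha_l=\alpha_k$, because $z_i\ne0$ then forces $\alpha_i=\alpha_l$ and hence $c_{il}=0$. Also $z_j^l$ is constant for $l<k$, and is zero unless $\alpha_l=\alpha_j$. So the right side of (A.6) is constant, and it is zero when $\alpha_j=\alpha_k$.

A pole of $z_j$ would give the left side a pole of higher order, so $z_j$ is a polynomial. If $\alpha_j\ne\alpha_k$, a nonzero $z_j$ would give the left side positive degree, so $z_j=0$. If $\alpha_j=\alpha_k$, then $z_j'=(\gamma_k-\gamma_j)z_j$, so $z_j$ is constant. This proves the claim.

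Finally, apply (A.5) to $\sum_hs^h\mathbf a_h$ and compare powers of $s$. Each $\mathbf a_h$ is a linear combination of the constant vectors $\mathbf z^l$, and so belongs to $\mathcal R$. ∎

**Lemma A.3.** *For each $M$ there are positive integers $m,r,e$ and a constant $C$ with the following property. Let $\mathbf G$ solve (A.4), where $c_{ij}(c_{ij}^2-\alpha_i+\alpha_j)=0$ for all $j<i$, and let*
$$y(s)=(s^2\mathbf a+s\mathbf b+\tilde{\mathbf b})^T\mathbf G(s).$$
*If the constants in (A.4) and the entries of $\mathbf a,\mathbf b,\tilde{\mathbf b},\mathbf G(0)$ have modulus at most $B$, where $B\ge1$, then*
$$|\mathbf a^T\mathbf G(0)|^r\le CB^e\max_{0\le j\le m}|y^{(j)}(0)|.$$

**Proof of Lemma A.3.** Regard the constants in (A.4) and the entries of $\mathbf a,\mathbf b,\tilde{\mathbf b},\mathbf G(0)$ as free complex variables. By (A.4), each $y^{(j)}(0)$ is a polynomial in them. Let $\mathcal J$ be the ideal generated by all the $y^{(j)}(0)$, $j\ge0$, and all the $c_{ij}(c_{ij}^2-\alpha_i+\alpha_j)$. This ideal depends only on $M$.

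At a common zero of $\mathcal J$, the system is admissible and the entire function $y$ vanishes identically. Lemma A.2 gives $\mathbf a^T\mathbf G(0)=0$ there. By Hilbert's Nullstellensatz, some power $\{\mathbf a^T\mathbf G(0)\}^r$ is a combination of finitely many generators of $\mathcal J$ with polynomial coefficients. Evaluate this identity at the given point. The generators of the second kind vanish, and the coefficients are at most $CB^e$. ∎

**Proof of Proposition 1.** Fix $\rho\ge1$. Add the $2\ell$ hyperplanes bounding $[-\rho,\rho]^\ell$, and let $\Omega$ be the union of the cells inside this cube. Put $G_F(s)=\langle e^{sV}\rangle_F$, and order the faces by increasing dimension.

By (A.1) with $\psi(v)=e^{sv}$, these functions solve a system of the kind in Lemma A.3. After appending zero functions, its size is $M=4^{J+2\ell}$. By (A.2),
$$y(s):=E[\{U^2-E(U^2)\}e^{sV}I(\mathbf W\in\Omega)]=(s^2\mathbf a+s\mathbf b+\tilde{\mathbf b})^T\mathbf G(s),$$
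and we may take $B=C\rho^2$.

Take $m,r,e$ from Lemma A.3. Write $D=E\{(\nabla U^T\nabla V)^2\}$ and $\delta=\max_{1\le j\le m}|\mathrm{Cov}(U^2,V^j)|$. Since $P(\mathbf W\notin\Omega)\le2\ell e^{-\rho^2/2}$, the Cauchy–Schwarz inequality gives
$$|\mathbf a^T\mathbf G(0)-D|\le Ce^{-\rho^2/4},\qquad\max_{0\le j\le m}|y^{(j)}(0)|\le\delta+Ce^{-\rho^2/4}.$$
Hence
$$D^r\le C\rho^{2e}(\delta+e^{-\rho^2/4})\qquad\text{for every }\rho\ge1.$$

If $\delta=0$, let $\rho\to\infty$ to get $D=0$. If $0<\delta\le e^{-1/4}$, take $\rho^2=4\log(1/\delta)$ to get $D^r\le C\delta^{1/2}$. For larger $\delta$ the same bound holds because $D\le L^4$. The proposition follows with exponent $2r$. ∎

**Proof of Theorem 1.** Consider the hyperplanes on which two distinct affine pieces of $f$ agree. On a cell of this family, the sets where $f$ equals the various pieces are disjoint, relatively closed, and cover the cell. By connectedness, $f$ is affine on the cell.

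Let $\mathbf W=(W_0,\mathbf W_1)$ be standard normal in $\mathbb R^{1+p}$, and split the line into intervals of standard normal probabilities $\pi_k$. We may take $\mathbf X=\boldsymbol\mu_k+\boldsymbol\Sigma_k^{1/2}\mathbf W_1$ when $W_0$ lies in the $k$th interval. Then
$$U=\mathbf v^T(\mathbf X-\boldsymbol\mu),\qquad V=f(\mathbf X)-f(\boldsymbol\mu) \tag{A.7}$$
are affine on the cells of at most $N+N^3$ hyperplanes, and $E\{(\nabla U^T\nabla V)^2\}=D(\mathbf v)$. From now on we shift $Y$ so that $Y=V+\epsilon$.

Let $y(s)=E[\{U^2-E(U^2)\}e^{sV}]$, an entire function. If $E(U^2\mid Y)$ is constant, then $y(\mathrm is)E(e^{\mathrm is\epsilon})=0$ for all real $s$. The second factor is nonzero near zero, so $y\equiv0$. Thus $\mathrm{Cov}(U^2,V^j)=0$ for all $j$. The bounds in Proposition 1 hold for some $L$, and therefore $D(\mathbf v)=0$.

If (C4) failed at $\mathbf b$, then $E\{(\mathbf b^T\mathbf Z)^2\mid Y\}$ would be constant. But $\mathbf v=\boldsymbol\Sigma^{-1/2}\mathbf b$ is a nonzero element of $\mathcal S_{Y|\mathbf X}$, so $D(\mathbf v)>0$. This is a contradiction. ∎

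**Proof of Theorem 2.** We may assume $d\ge1$, and rescale so that $\sigma=1$. Note that $d\le N$. Use (A.7), with $\Omega$ the union of all cells. Let $\Phi$ be the standard normal distribution function, and define
$$\Psi_F(t)=\langle\Phi(t-V)\rangle_F,\qquad\Gamma_F(t)=\langle\phi(t-V)\rangle_F .$$
We have $\langle V\phi(t-V)\rangle_F=t\Gamma_F+\Gamma_F'$. Thus (A.1) with $\psi(v)=\phi(t-v)$ gives
$$(1+\alpha_F)\Gamma_F'=(\gamma_F-t)\Gamma_F+\sum_{R\prec F}c_{FR}\Gamma_R,\qquad\Psi_F'=\Gamma_F. \tag{A.8}$$

Let $\mathbf G$ list the $\Gamma_F$ by increasing dimension, followed by the $\Psi_F$. The coefficient of $t$ is $-1/(1+\alpha_F)$ in the equation for $\Gamma_F'$, and is zero in the equation for $\Psi_F'$. Since $c_{FR}\neq0$ implies $\alpha_F\ne\alpha_R$, the system is admissible. Its size is bounded in terms of $N$.

We have $\mathbf v^T\mathbf Q(t)\mathbf v=\mathrm{Cov}\{U^2,\Phi(t-V)\}$. Apply (A.2) with $\psi(v)=\Phi(t-v)$, substitute (A.8), and polarize in $\mathbf v$. This gives
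$$\boldsymbol\beta^T\mathbf Q(t)\boldsymbol\beta=-t\mathbf A(t)+\mathbf B(t),$$
where the entries of $\mathbf A$ and $\mathbf B$ are constant linear combinations of the entries of $\mathbf G$. For $\mathbf v=\boldsymbol\beta\mathbf b$,
$$\mathbf b^T\mathbf A(t)\mathbf b=\sum_{\dim F=p+1}\frac{(\nabla U^T\nabla V)^2|_F}{1+\alpha_F}\,\Gamma_F(t).$$
Each $\Gamma_F(t)$ is positive, and $D(\boldsymbol\beta\mathbf b)>0$ for $\mathbf b\ne\mathbf 0$. So $\mathbf A(t)$ is positive definite for real $t$. By Lemma A.2, $\mathbf v^T\mathbf Q(t)\mathbf v$ is not identically zero for any nonzero $\mathbf v\in\mathcal S_{Y|\mathbf X}$.

The products $G_{i_1}\cdots G_{i_d}$, ordered lexicographically, also solve an admissible system. Indeed, the coefficient of $t$ for a product is the sum of those for its factors. An off-diagonal term replaces one factor by another with a different coefficient, and so changes this sum. Now $\det\{-t\mathbf A(t)+\mathbf B(t)\}$ is a polynomial in $t$ whose coefficients are constant linear combinations of these products. The coefficient of $t^d$ is $(-1)^d\det\mathbf A(t)\ne0$. By Lemma A.2, $\det\{\boldsymbol\beta^T\mathbf Q(t)\boldsymbol\beta\}$ is not identically zero.

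To count zeros, we use a theorem of Khovanskii (1991); see also Gabrielov and Vorobjov (2004). Suppose real analytic functions $G_1,\ldots,G_M$ on $\mathbb R$ satisfy $G_i'=P_i(t,G_1,\ldots,G_i)$, with polynomials $P_i$ of degree at most two. Then the zero set of a polynomial of degree at most $e$ in $(t,G_1,\ldots,G_M)$ has a number of connected components bounded in terms of $M$ and $e$ alone.

Our quadratic forms and determinant are of this form with $e\le2N$. They are analytic and not identically zero, so their zeros are isolated. Each therefore has at most $K=K(N)$ real zeros.

(a) Put $\mathbf m_h=E(\mathbf Z\mid Y\in J_h)$ and $\mathbf C_h=E(\mathbf Z\mathbf Z^T\mid Y\in J_h)-\mathbf I_p$. Then
$$\mathbf C_h=\sum_kp_k(\mathbf A_{hk}-2\mathbf I_p)=\mathbf B_h+\mathbf m_h\mathbf m_h^T,\qquad\sum_hp_h\mathbf m_h\mathbf m_h^T=-\sum_hp_h\mathbf B_h.$$
The column space of a sum of squares of symmetric matrices contains the column space of each. Hence the spans of both kernels contain the columns of every $\mathbf C_h$.

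At a cut point $t$, the matrix $\boldsymbol\Sigma^{-1/2}\mathbf Q(t)\boldsymbol\Sigma^{-1/2}$ is a partial sum of the $p_h\mathbf C_h$. If $\det\{\boldsymbol\beta^T\mathbf Q(t)\boldsymbol\beta\}\ne0$, both kernels have rank at least $d$. Under (C1) and (C2) their spans lie in $\mathcal S_{Y|\mathbf Z}$, so equality holds.

(b) Let $\mathbf P$ be the orthogonal projection onto $\mathcal S_{Y|\mathbf Z}$, and put $\mathbf v_i=\boldsymbol\Sigma^{-1/2}\mathbf P\boldsymbol\Sigma^{-1/2}\mathbf e_i\in\mathcal S_{Y|\mathbf X}$. Under (C1) and (C2),
$$\mathrm{Cov}\{\xi_i^2,I(Y\le t)\}=\mathbf v_i^T\mathbf Q(t)\mathbf v_i.$$
If $i\in\mathcal A$, then $\boldsymbol\eta^T\boldsymbol\Sigma^{-1/2}\mathbf e_i=\boldsymbol\beta^T\mathbf e_i\ne\mathbf 0$, so $\mathbf v_i\ne\mathbf 0$. The covariance is then nonzero at some cut point, and $\tau_i>0$ by (2.1). The converse was recalled in Section 2. ∎

**Proof of Theorem 3.** Project $\mathbf X$ onto $\mathcal S_{Y|\mathbf X}+\mathrm{Span}(\mathbf v)$. This preserves both sides of (3.2) and all its hypotheses, so we may assume $p\le N+1$. Proposition 1 then applies to (A.7), with $m$ and the exponent depending only on $N$, and with $C$ depending only on $(N,L)$.

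Let $\delta$ be the left side of (3.2). By Theorem 1 and the bound $D(\mathbf v)\le L^4$, we may assume $0<\delta\le1$. The signed measure $E\{U^2-E(U^2);\,Y\in\cdot\}$ has distribution function bounded by $\delta$. Also $E|Y|\le C$ and $E(U^4)\le C$. For $|s|\le1$ and $T\ge1$, integrate by parts on $(-T,T]$, and use the Cauchy–Schwarz and Markov inequalities outside it. This gives
$$\big|E[\{U^2-E(U^2)\}e^{\mathrm isY}]\big|\le4T\delta+CT^{-1/2}.$$

Take $T=\delta^{-2/3}$. For $|s|\le1/(2L)$ we have $|E(e^{\mathrm is\epsilon})|\ge1/2$, so
$$g(s):=E[\{U^2-E(U^2)\}e^{\mathrm isV}]\quad\text{satisfies}\quad|g(s)|\le C\delta^{1/3}.$$
The derivatives of $g$ up to order $m+1$ are bounded by $C$ on $\mathbb R$. Comparing $g^{(j)}(0)$ with its forward difference quotient of step $h=\delta^{1/(3m+3)}/(2Lm)$ gives, for $1\le j\le m$,
$$|\mathrm{Cov}(U^2,V^j)|=|g^{(j)}(0)|\le C(\delta^{1/3}h^{-j}+h)\le C\delta^{1/(3m+3)}.$$
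Proposition 1 now gives (3.2).

In the normal case take $\mathbf v=\boldsymbol\Sigma^{-1}\mathbf e_i/\|\boldsymbol\Sigma^{-1}\mathbf e_i\|$. The denominator lies in $[1/L,L]$, and $D(\mathbf v)=\nu_i/\|\boldsymbol\Sigma^{-1}\mathbf e_i\|^2$. This gives (3.3), after decreasing $c$.

Finally, suppose that every slice other than a single point has probability at most $\zeta$. A half-line $(-\infty,t]$ is a union of whole slices and part of at most one such slice. Since $\mathrm{Var}(\xi_i^2)\le2L^2$,
$$\theta_i\le\sum_h|\mathrm{Cov}\{\xi_i^2,I(Y\in J_h)\}|+L(2\zeta)^{1/2}.$$
For $\zeta=c^2\nu_i^{2r}/(8L^2)$, the sum is at least $c\nu_i^r/2$. By (2.1) and the Cauchy–Schwarz inequality, $\tau_i$ is at least twice the square of this sum. ∎

**Proof of Theorem 4.** We may take $\boldsymbol\mu=\mathbf 0$. Let $q=|\mathcal A|$. Since $q\kappa\le\sum_i\nu_i\le L^2$, the number $B=1+Lq^2$ is at most $C\kappa^{-2}$. Let $\theta_*=\min(c\kappa^r,1)$, with $c$ from Theorem 3. Taking the constant in the sample size condition large enough ensures that
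$$\lambda\le c_0\theta_*^4/B^2, \tag{A.9}$$
where $c_0>0$ is as small as we please.

*Concentration.* Let $\zeta$ be the constant $1$, or the positive or negative part of some $X_i$ or $X_iX_k$. These $O(p^2)$ variables are nonnegative and uniformly subexponential. For each, take quantiles of the finite measure $E(\zeta;Y\in\cdot)$. They give $O(n)$ open or closed half-lines, including $\emptyset$ and $\mathbb R$, such that every $(-\infty,t]$ lies between two of them whose masses differ by at most $1/n$.

Bernstein's inequality, a union bound and monotonicity show that, with probability at least $1-1/(np)$,
$$\max_\zeta\sup_t\Big|\frac1n\sum_{j=1}^n\zeta_jI(Y_j\le t)-E\{\zeta I(Y\le t)\}\Big|\le C\lambda^2.$$
The entries of $\hat{\boldsymbol\Sigma}$ and $\hat{\mathbf Q}(t)$ are fixed polynomials in these averages. Hence, on this event,
$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty+\sup_t\|\hat{\mathbf Q}(t)-\mathbf Q(t)\|_\infty\le C\lambda^2. \tag{A.10}$$

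*The linear programs.* Let $\boldsymbol\Theta(t)=\boldsymbol\Sigma^{-1}\mathbf Q(t)\boldsymbol\Sigma^{-1}$. It is symmetric with columns in $\mathcal S_{Y|\mathbf X}$, so it is supported on $\mathcal A\times\mathcal A$. Its entries satisfy $|\Theta_{ik}(t)|\le E|\xi_i\xi_k|\le L$. Thus $\|\boldsymbol\Theta(t)\|_1\le B$. Also $\theta_i=\sup_t|\Theta_{ii}(t)|$.

By (A.10), every matrix $\boldsymbol\Xi$ satisfies
$$\|\hat{\boldsymbol\Sigma}\boldsymbol\Xi\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\boldsymbol\Xi\boldsymbol\Sigma\|_\infty\le C\lambda^2\|\boldsymbol\Xi\|_1.$$
Together with (A.9) and (A.10), this shows that $\boldsymbol\Theta(t)$ is feasible in (4.1). Hence $\boldsymbol\Delta=\hat{\boldsymbol\Theta}(t)-\boldsymbol\Theta(t)$ has $\|\boldsymbol\Delta\|_1\le2B$ and $\|\boldsymbol\Sigma\boldsymbol\Delta\boldsymbol\Sigma\|_\infty\le2\lambda+CB\lambda^2\le3\lambda$. It follows that
$$L^{-2}\|\boldsymbol\Delta\|_F^2\le\mathrm{tr}(\boldsymbol\Delta^T\boldsymbol\Sigma\boldsymbol\Delta\boldsymbol\Sigma)\le6B\lambda.$$
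Every value of the step function $\hat{\mathbf Q}$ is attained at some $Y_j$, the value $\mathbf 0$ being attained at the largest. So $T_i=\sup_t|\hat\Theta_{ii}(t)|$, and
$$\max_i|T_i-\theta_i|\le C(B\lambda)^{1/2}.$$

*The ratios.* By (3.3) and (A.9), the active statistics lie in $[\theta_*/2,C]$. The inactive ones are at most $C(B\lambda)^{1/2}<\theta_*/2$. So the $q$ largest statistics are the active ones.

The ratios with $j<q$ are at most $C/\theta_*$, and those with $j>q$ are at most $CB^{1/2}$. The ratio with $j=q$ is at least $\theta_*/\{C(B\lambda)^{1/2}\}$, also when $q=0$ or $q=p$. By (A.9) it is strictly the largest, so $\hat{\mathcal A}=\mathcal A$.

If $\boldsymbol\Sigma$ is diagonal, then $\sup_t|Q_{ii}(t)|=\Sigma_{ii}^2\theta_i$. By (A.10), the simpler statistics are within $C\lambda^2$ of these values, and the same comparison of ratios applies. ∎

**Proof of Proposition 2.** Fix $m$, and let $f_0(x)=x^2e^{-x^2}$. By Section 5, $E\{(X^2-1)f_0(X)^j\}=0$ for all $j$.

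The functions $(x^2-1)f_0^{j-1}\phi$, $1\le j\le m$, are linearly independent. Compactly supported continuous piecewise linear functions are dense in $C_0(\mathbb R)$. So there are such functions $g_1,\ldots,g_m$ for which the matrix with entries $E\{(X^2-1)f_0(X)^{j-1}g_l(X)\}$ is invertible.

Consider the smooth map from $C_0(\mathbb R)\times\mathbb R^m$ to $\mathbb R^m$ given by
$$(g,\mathbf a)\mapsto\Big(E\Big[(X^2-1)\Big\{g(X)+\sum_la_lg_l(X)\Big\}^j\Big]\Big)_{j=1}^m .$$
It vanishes at $(f_0,\mathbf 0)$, and its derivative in $\mathbf a$ is invertible there. Apply the implicit function theorem with a compactly supported piecewise linear $g$ close to $f_0$. This gives a bounded, nonconstant, continuous $h$ with finitely many pieces, say $N_m$, such that $E\{(X^2-1)h(X)^j\}=0$ for $1\le j\le m$.

Take $f=\delta h$ and let $\delta\downarrow0$. Taylor's theorem gives, uniformly in $t$,
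$$Q(t)=E[(X^2-1)\Phi\{t-\delta h(X)\}]=O(\delta^{m+1}),$$
while $D(1)=\delta^2E\{h'(X)^2\}>0$. Thus (3.2) forces $2r(N)\ge m+1$ for all $N\ge N_m$. ∎
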